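# The power and the limits of split cuts on lift-and-project formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodur, Dash and Günlük proposed adding split cuts to the extended formulations behind the Lovász-Schrijver and Sherali-Adams operators, and showed that this halves the worst-case number of Lovász-Schrijver rounds. We study the number of cuts. We first construct 0-1 mixed-integer programs with $n$ variables, $O(n)$ constraints and coefficients in $\{0,\pm1,\pm2\}$ for which every branch-and-cut proof of optimality in a lifted space has size $2^{\Omega(n^{1/3})}$. A lifted variable may be a product of any number of binary variables and at most one continuous variable. The split cuts need never be projected, and size counts lifted variables, branchings and cuts. We then give pure 0-1 programs of polynomial size that are refuted by one round of 0-1 split cuts on the Lovász-Schrijver formulation. For these programs, every branch-and-cut refutation in the original space with split disjunctions, split cuts and semidefinite Lovász-Schrijver cuts has size $2^{\Omega(n^{1/13})}$.

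*Keywords:* Integer programming, lift-and-project, split cuts, branch-and-cut, proof complexity

## 1 Introduction

Let $P^{IP}$ be the set of points of a polyhedron $P$ whose first $n_1$ coordinates are binary. The lift-and-project methods of Sherali and Adams [20], Lovász and Schrijver [16], and Balas, Ceria and Cornuéjols [2] tighten $P$ by multiplying its constraints by binary variables and giving each monomial a new variable. Bodur, Dash and Günlük [5] observed that the first two methods use integrality only through a few 0-1 split cuts in the lifted space, and proposed adding all such cuts. Their operator $\tilde N$ reaches $\operatorname{conv}(P^{IP})$ in $\lceil n_1/2\rceil$ rounds, where the Lovász-Schrijver operator can need $n_1$.

A count of rounds says little about the work of a cutting-plane algorithm, which adds individual cuts and need not leave a lifted formulation once it has built one. This suggests two questions. Can polynomially many cuts in a suitable lifted space always prove optimality? Can cuts in the lifted space save more than a polynomial factor over Lovász-Schrijver cuts in the original space?

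Much is known about the original space. Exponential lower bounds were proved by Pudlák [18] for Gomory-Chvátal cuts and by Dash [9, 10] for lift-and-project cuts and split cuts. For branching on general disjunctions [3], they were proved by Dadush and Tiwari [8] and by Gläser and Pfetsch [13]. Sheshadri [21] recently obtained such a bound for semidefinite Lovász-Schrijver cuts, and Hirsch and Sluch [15] report a related bound of Itsykson. These last results concern derivations of degree two.

Cuts in the lifted space are nonlinear in the original variables, and reusing them leads to the higher-degree systems of Grigoriev, Hirsch and Pasechnik [14]. Those systems have short proofs for the clique-coloring instances that are hard for Gomory-Chvátal cuts. Lower bounds are known for tree-like proofs, which cannot reuse a derived inequality [11, 17]. We know of no earlier superpolynomial bound, on 0-1 mixed-integer programs of polynomial size, for proofs that keep and reuse their cuts in the lifted space.

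In this paper we answer the first question negatively for mixed-integer sets. Theorem 3.4 gives a flow problem with $n$ variables on which branch-and-cut in a lifted space needs size $2^{\Omega(n^{1/3})}$. As in [5], a lifted variable is a product of binary variables and at most one continuous variable. The products may be chosen freely and may have any degree, but their number counts towards the size. There is no restriction on the rank or the coefficients of the cuts. The bound also applies to proofs of optimality up to an additive error $2^{-\Theta(n^{1/3})}$. Continuous variables are essential to the argument.

We answer the second question positively, already for pure 0-1 sets. Theorem 4.3 gives polytopes with $\tilde N(P)=\emptyset$ that need $2^{\Omega(n^{1/13})}$ steps of branch-and-cut in the original space. The steps may use general disjunctions, split cuts, and cuts from the semidefinite operator $N_+$. This is a strong answer to the question in [5] of comparing $N_+$ with the semidefinite version of $\tilde N$. Relative to [21], the new features are the one-round upper bound and the general branching. The system in [21] also allows products of two derived inequalities, which Theorem 4.3 does not cover.

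Our arguments use several known ideas. Locally consistent assignments on expanders come from work on resolution width [1, 4], and Lemma 3.2 adapts Smolensky's dimension argument for parity [22]. The pointer encoding in Section 4 is a variant of the index gadget [12, 19]. Splitting sets by the values of a linear function appears in [7], and the different treatment of the smaller and the larger subtree appears in [13].

Section 2 defines the two kinds of proofs and gives a lemma on orientations that both constructions use. In Section 3 we prove the lower bound in the lifted space. In Section 4 we compare $\tilde N$ with branch-and-cut in the original space.

## 2 Preliminaries

We write $x\in\{0,1\}^{n_1}$ for the binary variables and $u\in\mathbb R^{n_2}$ for the continuous ones, and put $n=n_1+n_2$. The constraints of $P$ include $0\le x_i\le1$. Proofs may use arbitrary real coefficients.

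### 2.1 Proofs in a lifted space

A *product of order $k$* is a function $F(x)=\prod_{i\in J_1}x_i\prod_{i\in J_2}(1-x_i)$, where $J_1,J_2$ are disjoint and $|J_1|+|J_2|=k$. A *lifted formulation* of $P$ is a polyhedron $Q$ with two properties.

- Its variables include the original ones, and each stands for $F(x)$ or $F(x)u_j$ for some product $F$.
- With this interpretation, each constraint of $Q$ follows on $\{0,1\}^{n_1}\times\mathbb R^{n_2}$ from at most one constraint of $P$.

Every level of the Sherali-Adams construction is of this kind, before or after its strengthening step. So is every formulation obtained by selecting only some of its products.

A linear inequality in the space of $Q$ has the form
$$a_0(x)+\sum_j a_j(x)u_j\ge0. \tag{1}$$
Let $\mathcal F$ be a set of products. A *line* is a statement "if $x\in Z$, then (1) holds". Here $Z\subseteq\{0,1\}^{n_1}$ and the function $a_0$ are arbitrary, and the coefficient of each continuous variable is a linear combination of members of $\mathcal F$. An ordinary inequality is a line with $Z=\{0,1\}^{n_1}$.

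A *lifted proof* of an inequality is a sequence of lines that ends with it. Each line is a constraint of $P$, or is implied on $\{0,1\}^{n_1}\times\mathbb R^{n_2}$ by at most two earlier lines. The *size* of the proof is the number of lines plus $|\mathcal F|$.

**Lemma 2.1.** *Let $Q$ be a lifted formulation with $d$ variables. Suppose a branch-and-cut proof on $Q$ has $t$ branchings and cuts in total, all obtained from split disjunctions on the variables that stand for products $F(x)$. Then its conclusion has a lifted proof of size $O(d(t+1))$.*

*Proof.* Attach to each node the set $Z$ of binary points that satisfy its branching constraints. With the premise $x\in Z$, a branching constraint is a line that is always true. By Farkas' lemma and Carathéodory's theorem, an inequality valid for the linear program at a node follows from a nonnegative combination of at most $d+1$ of its constraints. These constraints and the partial sums give $O(d)$ lines.

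A split disjunction partitions $Z$ into $Z_0$ and $Z_1$. An inequality proved under both premises $x\in Z_0$ and $x\in Z_1$ follows in one step under the premise $x\in Z$. This handles both cuts and branchings. ∎

Lifted proofs allow more than this. For example, one step can multiply a derived inequality by a nonnegative function of $x$, provided the result is again a line. Thus they include the linear cuts supplied by semidefinite constraints on products of binary variables.

### 2.2 Proofs in the original space

In this subsection $n_2=0$. Given $\bar x\in\mathbb R^n$ and a symmetric matrix $\bar y$, let $\langle\ell,\ell'\rangle$ be the product of the affine functions $\ell,\ell'$ with $x_i$ replaced by $\bar x_i$ and $x_ix_j$ by $\bar y_{ij}$. Following [5], $\hat M(P)$ is the set of pairs $(\bar x,\bar y)$ such that
$$\langle x_j,\ell\rangle\ge0,\qquad \langle 1-x_j,\ell\rangle\ge0$$
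for all $j$ and all constraints $\ell\ge0$ of $P$. The equations $\langle x_j,1-x_j\rangle=0$ define a face $M(P)$ of $\hat M(P)$. Adding $\langle\ell,\ell\rangle\ge0$ for all affine $\ell$ to $M(P)$ and projecting gives $N_+(P)$.

The 0-1 split closure is
$$\mathcal S(\hat M(P))=\bigcap_j\operatorname{conv}\{(\bar x,\bar y)\in\hat M(P):\bar x_j\in\{0,1\}\},$$
and $\tilde N(P)$ is its projection. We write $SA^k$ for the level-$k$ Sherali-Adams operator. It is shown in [5, Lemma 3.2 and Theorem 3.10] that $\mathcal S(\hat M(P))\subseteq M(P)$ and $SA^2(P)\subseteq\tilde N(P)$.

Let $\Gamma$ be one of these operators. A *$\Gamma$-tree* for $P$ is a binary tree with the following properties.

- The two edges leaving an inner node carry linear inequalities, at least one of which holds at each 0-1 point.
- For every leaf $\omega$ we have $\Gamma(P_\omega)=\emptyset$, where $P_\omega$ is $P$ with the inequalities on the path to $\omega$ added.

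Such trees simulate cuts. Given a cut $\ell\ge0$, branch on $\ell\ge0$ or $\ell\le-\delta$, for a small enough $\delta>0$. If the cut is valid for $\Gamma(P_\omega)$, the second child is a leaf. If it is a split cut, one more branching at the second child gives two empty polytopes. Hence a branch-and-cut refutation with $t$ split branchings, split cuts and $\Gamma$-cuts gives a $\Gamma$-tree with at most $2t+1$ leaves.

### 2.3 Orientations of expanders

Throughout, $\nu$ is a sufficiently large even integer. Let $H=(V,E)$ be a simple 11-regular graph on $\nu$ vertices such that $|\delta(U)|\ge2|U|$ whenever $|U|\le\nu/2$. Here $\delta(U)$ is the set of edges with exactly one end in $U$. Almost all 11-regular graphs have this property [6].

An orientation *satisfies* a vertex if at least six edges leave it. A partial orientation $\sigma$ is *good* if it orients at most $\nu/8$ edges and, for every $U$ with $|U|\le\nu/2$, extends to an orientation that satisfies all vertices in $U$. Restrictions of good orientations are good. A good orientation satisfies every vertex all of whose edges it orients.

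**Lemma 2.2.** *The empty orientation is good. A good orientation has a good extension to every larger set of at most $\nu/8$ edges.*

*Proof.* Suppose $\sigma$ orients $|\sigma|$ edges and has no extension satisfying $U$, where $|U|\le\nu/2$. By Hall's theorem, there is $W\subseteq U$ such that fewer than $6|W|$ edges can have their tail in $W$. The number of such edges is at least
$$\tfrac12\big(11|W|+|\delta(W)|\big)-|\sigma|\ \ge\ 6.5|W|-|\sigma|.$$
So $|W|<2|\sigma|$, and $\sigma$ has no extension satisfying $W$. This is impossible if $\sigma$ is empty.

Now let $\sigma$ be good with $|\sigma|+1\le\nu/8$. Suppose neither of its extensions to a further edge is good. We obtain two sets $W,W'$ as above, each of size less than $\nu/4$. Then $\sigma$ has no extension satisfying $W\cup W'$, a contradiction. ∎

## 3 A lower bound in the lifted space

Our instance contains several copies of $H$. One copy proves the bound on the objective, but its location is determined by parities of many binary variables. We will show that a line can rarely single out this copy on many edges at once.

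### 3.1 Constructing a switched flow network

Fix a direction for each edge of $H$, and a root $r\in V$. Let $b\ge100$ be an absolute constant, chosen in Lemma 3.3. Put $G=\mathbb F_2^b$ and $m=\nu^2+1$.

Each edge $e\notin\delta(r)$ owns $b$ groups of $m$ binary variables. Let $\chi_e(x)\in G$ be the vector of parities of these groups. For $e\in\delta(r)$, put $\chi_e=0$. Define $\psi_v=\sum_{e\in\delta(v)}\chi_e$, so that $\psi_r=0$.

For each edge $e$, list the binary variables owned by the edges adjacent to $e$ as $\zeta_{e,1},\dots,\zeta_{e,T_e}$. The variables of $e$ itself are not in this list. If $\zeta_{e,t}$ belongs to the $j$th group of its owner, let $\gamma_{e,t}$ be the $j$th unit vector of $G$.

The continuous variables are $u_*\in[0,1]$ and $u_{e,t,\beta}\in[-1,1]$ for $e\in E$, $0\le t\le T_e$ and $\beta\in G$. The polytope $P$ is defined by the variable bounds and
$$|u_{e,t,\beta}-u_{e,t-1,\beta}|\le2\zeta_{e,t},\qquad |u_{e,t,\beta+\gamma_{e,t}}-u_{e,t-1,\beta}|\le2(1-\zeta_{e,t}), \tag{2}$$
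$$\sum_{e\text{ leaving }v}u_{e,0,\beta}-\sum_{e\text{ entering }v}u_{e,T_e,\beta}\ \ge\ u_*. \tag{3}$$
We impose (2) for all $e$, $\beta$ and $t\ge1$. We impose (3) for all pairs $(v,\beta)$ except those with $v=r$ and $\beta\ne0$. There are $n=\Theta(\nu^3)$ variables and $O(n)$ inequalities, with coefficients in $\{0,\pm1,\pm2\}$.

For an edge $e$ directed from $v$ to $v'$, let
$$\psi_{e,t}=\psi_v+\sum_{i\le t}\zeta_{e,i}\gamma_{e,i}.$$
Then $\psi_{e,0}=\psi_v$ and $\psi_{e,T_e}=\psi_{v'}$. Moreover, $\psi_{e,t}+\chi_e$ depends only on variables owned by edges adjacent to $e$.

For fixed binary $x$, the constraints (2) say that
$$u_{e,t,\beta}=f_{e,\,\beta+\psi_{e,t}}\quad\text{for some } f\in[-1,1]^{E\times G}. \tag{4}$$
We call $(f_{e,s})_{e\in E}$ the flow on *sheet* $s$. Constraint (3) says that the net outflow at $v$ on sheet $\beta+\psi_v$ is at least $u_*$. Thus all vertices are constrained on sheet $0$, and all vertices except $r$ are constrained on the other sheets.

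**Lemma 3.1.** *The maximum of $u_*$ over $P^{IP}$ is $0$.*

*Proof.* The point $(x,0)$ is feasible for every binary $x$. The net outflows on sheet $0$ sum to zero, so $\nu u_*\le0$. ∎

### 3.2 Guessing parities with polynomials

We next show that polynomials of low degree rarely put much relative weight on the correct value of many parities. The statement does not depend on the scale of the polynomials.

**Lemma 3.2.** *Let $m$ be odd and sufficiently large. Let $x$ be uniform on $B$ groups of $m$ bits, and let $\chi(x)\in\mathbb F_2^B$ be its vector of parities. Let $R_\beta$, $\beta\in\mathbb F_2^B$, be real polynomials of degree at most $B\sqrt m/100$. Then for every $\lambda>0$,*
$$\Pr\Big[R_{\chi(x)}(x)^2>\lambda\sum_\beta R_\beta(x)^2\Big]\le\frac{e^{-0.18B}}{\lambda}.$$

*Proof.* Write $x(S)=\sum_{i\in S}x_i$. For a single group, define
$$\kappa(x,x')=2^{1-m}\sum_{|S|<m/2}(-1)^{x(S)+x'(S)}.$$
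The sum has $2^{m-1}$ terms, so $\kappa(x,x)=1$. No two of the sets $S$ are complementary. The functions $(-1)^{x(S)}$ are therefore orthogonal on each of the two parity classes. It follows that for every $x'$, the sum of $\kappa(x,x')^2$ over the points $x$ of either class equals $1$.

Let $K(x,x')$ be the product of these kernels over the $B$ groups, and consider the square matrix
$$\Lambda(x,x')=K(x,x')\,R_{\chi(x)}(x').$$
Column $x'$ has diagonal entry $R_{\chi(x')}(x')$ and squared norm $\sum_\beta R_\beta(x')^2$. Let $\Pi$ be the orthogonal projection onto the column space of $\Lambda$. The diagonal entry is the inner product of the column with the projection of the unit vector at $x'$. So Cauchy-Schwarz gives
$$R_{\chi(x')}(x')^2\le\Pi(x',x')\sum_\beta R_\beta(x')^2.$$
Every point $x'$ in the event thus has $\Pi(x',x')>\lambda$. Since the trace of $\Pi$ is the rank of $\Lambda$, there are at most $\operatorname{rank}(\Lambda)/\lambda$ such points.

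It remains to bound the rank. Write $S_j$ for the part of $S$ in group $j$. Every row of $\Lambda$ is a linear combination of functions $(-1)^{x'(S)}$ with
$$\sum_{j=1}^B\max\{0,\ |S_j|-m/2\}\le B\sqrt m/100.$$
For such a set $S$, at least $0.9B$ groups satisfy $|S_j|\le m/2+\sqrt m/10$. For a uniformly random $S$, these events are independent. Each has probability at most $0.6$, because the limit given by the central limit theorem is less than $0.58$. By Hoeffding's inequality, the fraction of such sets is at most $e^{-2(0.3)^2B}$. Hence $\operatorname{rank}(\Lambda)\le e^{-0.18B}2^{Bm}$. ∎

### 3.3 Analyzing lifted proofs

Consider an inequality (1), and let $a_{e,t,\beta}(x)$ be the coefficient of $u_{e,t,\beta}$. After the substitution (4), the coefficient of $f_{e,s}$ is
$$\alpha_{e,s}(x)=\sum_t a_{e,t,\,s+\psi_{e,t}(x)}(x).$$
The edges on which the inequality singles out sheet $0$ form the set
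$$J(x)=\Big\{e\in E:\ \alpha_{e,0}(x)^2>\sum_{s\ne0}\alpha_{e,s}(x)^2\Big\}.$$

**Lemma 3.3.** *The constant $b$ can be chosen so that the following holds. If all $a_{e,t,\beta}$ have degree at most $\nu$ and $x$ is uniform, then $\Pr[\,|J(x)|>\nu/24\,]\le2^{-\nu}$.*

*Proof.* Each edge is adjacent to 20 others. So if $|J(x)|>\nu/24$, then $J(x)\setminus\delta(r)$ contains a matching with $\mu=\lceil\nu/600\rceil$ edges.

Fix a matching $W\subseteq E\setminus\delta(r)$ of this size, and fix all binary variables not owned by its edges. For $e\in W$ we then have $\psi_{e,t}=\chi_e+c_{e,t}$ with constants $c_{e,t}$. Consequently
$$\alpha_{e,s}=A_{e,\,s+\chi_e},\qquad\text{where}\quad A_{e,\beta}=\sum_t a_{e,t,\,\beta+c_{e,t}}$$
is a polynomial of degree at most $\nu$.

For $\beta\in G^W$, put $R_\beta=\prod_{e\in W}A_{e,\beta_e}$. The free variables form $B=b\mu$ groups, and $R_\beta$ has degree at most $\mu\nu\le B\sqrt m/100$. If $W\subseteq J(x)$, then $A_{e,\chi_e}^2>\frac12\sum_\beta A_{e,\beta}^2$ for each $e\in W$. Multiplying these inequalities gives
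$$R_{\chi(x)}(x)^2>2^{-\mu}\sum_{\beta\in G^W}R_\beta(x)^2.$$
By Lemma 3.2, this has probability at most $(2e^{-0.18b})^\mu$. There are at most $2^{|E|}=2^{5.5\nu}$ matchings, so a sufficiently large constant $b$ gives the claim. ∎

We can now prove our first main result.

**Theorem 3.4.** *Let $P^{IP}$ be the 0-1 mixed-integer set of Section 3.1, and let $0\le\eta<4^{-\nu}$. Every lifted proof of $u_*\le\eta$ has size at least $2^{\nu-1}=2^{\Omega(n^{1/3})}$.*

*Proof.* Suppose there is a smaller proof. We will fix everything except the flow on sheet $0$, in such a way that each line depends on few edges.

*Fixing the binary variables.* Choose $x$ uniformly. A product of order greater than $\nu$ is nonzero with probability less than $2^{-\nu}$. Apply Lemma 3.3 to each line, with all such products deleted from the coefficients of the continuous variables. By a union bound, we can fix $x$ so that all these products vanish and every line has $|J|\le\nu/24$, where $J=J(x)$.

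*Fixing the other sheets.* Let $f^\circ$ be a flow in $H$ in which each $v\ne r$ sends $1/(2\nu)$ units along a path to $r$. Then $|f^\circ_e|\le1/2$. Put $\varepsilon=4^{-\nu}$ and $\theta=1/(44\nu)$. For $e\in E$ and $s\ne0$, choose $\xi_{e,s}$ independently and uniformly in $[-\theta,\theta]$.

Identify orientations with vectors $\sigma\in\{\pm1\}^E$, relative to the fixed directions. Define $u(\sigma)$ by (4) and
$$u_*=\varepsilon,\qquad f_{e,0}=\varepsilon\sigma_e,\qquad f_{e,s}=f^\circ_e+\xi_{e,s}\quad(s\ne0).$$
The point $(x,u(\sigma))$ satisfies the bounds and (2). On a sheet $s\ne0$, each $v\ne r$ has net outflow at least $1/(2\nu)-11\theta=1/(4\nu)\ge\varepsilon$. On sheet $0$, constraint (3) holds at $v$ exactly when $\sigma$ satisfies $v$.

At this point, the left-hand side of the inequality of a line equals
$$\Big[c+\sum_{e}\sum_{s\ne0}\alpha_{e,s}\xi_{e,s}+\varepsilon\sum_{e\in J}\alpha_{e,0}\sigma_e\Big]+\varepsilon\sum_{e\notin J}\alpha_{e,0}\sigma_e, \tag{5}$$
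where $c$ depends on neither $\xi$ nor $\sigma$. Let $\alpha^*$ be the largest $|\alpha_{e,s}|$ with $s\ne0$. By the definition of $J$, the last term of (5) has absolute value at most
$$D=\varepsilon|E|\sqrt{|G|}\,\alpha^*.$$

If $\alpha^*=0$, that term vanishes. Otherwise, fix $\sigma|_J$ and all the $\xi_{e,s}$ except one whose coefficient is $\pm\alpha^*$. The bracket in (5) is then uniform on an interval of length $2\theta\alpha^*$. Hence the probability that the bracket lies in $[-D,D]$ for some $\sigma|_J$ is at most
$$2^{\nu/24}\,\varepsilon|E|\sqrt{|G|}/\theta\le2^{-\nu}.$$
By a second union bound, we can fix $\xi$ so that the truth value of each line at $(x,u(\sigma))$ depends only on $\sigma|_J$. This is trivially so for lines with $x\notin Z$.

*Following the proof.* We claim that each line is true at $(x,u(\sigma))$ whenever $\sigma|_J$ is good. Constraint (3) at $v$ on sheet $0$ has $J=\delta(v)$, and a good orientation of $\delta(v)$ satisfies $v$. All other constraints of $P$ hold for every $\sigma$.

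Now take a line with set $J$ that is implied by earlier lines with sets $J'$ and $J''$. Let $\sigma|_J$ be good. Since $|J\cup J'\cup J''|\le\nu/8$, Lemma 2.2 gives an orientation $\sigma'$ that agrees with $\sigma$ on $J$ and whose restriction to this union is good. By induction, the premises are true at $(x,u(\sigma'))$, and therefore so is the line. Its truth value depends only on the edges in $J$, so it is also true at $(x,u(\sigma))$. The same argument applies with fewer premises.

The last line $u_*\le\eta$ has $J=\emptyset$, and the empty orientation is good. But $u_*=\varepsilon>\eta$, a contradiction. ∎

The level-$k$ Sherali-Adams formulation has $n^{O(k)}$ variables, so Lemma 2.1 gives the following.

**Corollary 3.5.** *For the set of Section 3.1, suppose a branch-and-cut proof of $u_*\le0$ uses a lifted formulation with $d$ variables, and $t$ split branchings and split cuts. Then $d(t+1)\ge2^{\Omega(n^{1/3})}$. In particular, there is $c>0$ such that $t\ge2^{\Omega(n^{1/3})}$ on the level-$k$ Sherali-Adams formulation for every $k\le cn^{1/3}/\log n$.*

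## 4 Comparing $\tilde N$ with branch-and-cut in the original space

In this section all variables are binary. We again start from the fact that no orientation of $H$ satisfies all vertices. This time, the direction of an edge is represented by a quadratic expression.

### 4.1 Constructing the polytope

A *system* consists of $O(\nu)$ bits $z_i\in\{\pm1\}$ and a set of conditions on them. Each condition $C$ involves a set $S_C$ of $O(1)$ bits, and each bit occurs in $O(1)$ conditions.

We encode bit $i$ by a pointer $p_i\in[\nu]=\{1,\dots,\nu\}$ and a string $s_i\in\{\pm1\}^\nu$. Its decoded value is $z_i=s_i(p_i)$. For each condition $C$, each $\tau\in[\nu]^{S_C}$ and each $i\in S_C$, we introduce binary variables $X_{C,\tau}$, $Y^+_{C,\tau,i}$ and $Y^-_{C,\tau,i}$. We abbreviate $Y^+-Y^-$ by $Y$. The *encoded point* $\Phi_p(s)$ is given by
$$X_{C,\tau}=\mathbf 1[p=\tau\text{ on }S_C],\qquad Y^\pm_{C,\tau,i}=\mathbf 1[p=\tau\text{ on }S_C\setminus\{i\}]\cdot\mathbf 1[s_i(\tau_i)=\pm1].$$
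Note that $Y^\pm_{C,\tau,i}$ depends neither on $p_i$ nor on any string other than $s_i$.

Fix $(C,\tau)$ and drop these indices. A 0-1 pattern for $X$ and the $Y_i^\pm$ is *legal* in two cases:

- $X=0$ and at most one of the variables $Y_i^\pm$ equals $1$;
- $X=1$, $Y_i^++Y_i^-=1$ for all $i$, and $(Y_i)_{i\in S_C}$ satisfies $C$.

The *basic constraints* are $\sum_\tau X_{C,\tau}=1$ for all $C$, together with the description of the convex hull of the legal patterns for each $(C,\tau)$. An encoded point satisfies the basic constraints for $C$ whenever its decoded bits satisfy $C$.

Our main system has bits $g_v$ for $v\in V$, and $h_{v,e}$ for $e\in\delta(v)$. We say that these bits belong to $v$. Its conditions, indexed by the vertices $v$ and the edges $e=vv'$, are
$$g_v\sum_{e\in\delta(v)}h_{v,e}\ge1,\qquad g_vh_{v,e}+g_{v'}h_{v',e}=0. \tag{6}$$

For this system we add two families of constraints. Let $e\in\delta(v)$, and let $i,j$ index the bits $g_v,h_{v,e}$. For all $\pi\in[\nu]^{\{i,j\}}$ and $l\in\{i,j\}$, we require
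$$\sum_{\tau\supseteq\pi}Y_{v,\tau,l}=\sum_{\tau\supseteq\pi}Y_{e,\tau,l}. \tag{7}$$
For $C\in\{v,e\}$, all $\tau,\tau'$ that differ outside $\{i,j\}$, and all four choices of signs, we require
$$Y^\pm_{C,\tau,i}+Y^\pm_{C,\tau',j}\le1. \tag{8}$$
Both families hold at every encoded point. For $l=i$, both sides of (7) equal $\mathbf 1[p_j=\pi_j]\,s_i(\pi_i)$, and the case $l=j$ is symmetric. A violation of (8) would force $\tau$ and $\tau'$ to agree with $p$ outside $\{i,j\}$.

Let $P^*$ be defined by the basic constraints, (7) and (8). It has $n=\Theta(\nu^{13})$ variables and $O(n^2)$ constraints, with integer coefficients bounded by an absolute constant.

### 4.2 Applying one round of split cuts

**Lemma 4.1.** $\tilde N(P^*)=\emptyset$.

*Proof.* We use the following rule at points $(\bar x,\bar y)\in M(P^*)$. Let $x_j$ be one of the variables of a pair $(C,\tau)$, and let $\ell$ be affine in the variables of that pair. Suppose $\ell\ge0$ on all legal patterns that have $x_j=1$ and agree with the integral coordinates of $\bar x$. Then $\langle x_j,\ell\rangle\ge0$.

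Indeed, column $j$ of $\bar y$ vanishes if $\bar x_j=0$. Otherwise it is $\bar x_j$ times a point of $P^*$ that has $x_j=1$ and shares the integral coordinates of $\bar x$. On the variables of $(C,\tau)$, that point is a convex combination of the patterns in question.

Suppose $\mathcal S(\hat M(P^*))$ contains a point. This point lies in $M(P^*)$. Let $v,e,i,j$ be as in (7). Multiplying (8) by one of its variables gives $\langle Y_{C,\tau,i},Y_{C,\tau',j}\rangle=0$ for distinct $\tau,\tau'\supseteq\pi$. An equation of $P^*$ remains valid after multiplication by any variable. We may therefore multiply the two equations (7) and sum over $\pi$ to obtain
$$\sum_\tau\langle Y_{v,\tau,i},Y_{v,\tau,j}\rangle=\sum_\tau\langle Y_{e,\tau,i},Y_{e,\tau,j}\rangle.$$
Call this common value $\phi_{v,e}$.

Fix a vertex $v$ and a tuple $\tau$. Let $Y_g$ correspond to $g_v$, and let $\Sigma$ be the sum of the eleven expressions $Y$ that correspond to the bits $h_{v,e}$. On legal patterns, $Y_g^\pm=1$ implies $\pm\Sigma\ge X$, and $X=1$ implies $Y_g^++Y_g^-=1$. The rule gives
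$$\langle Y_g,\Sigma\rangle\ge\langle Y_g^++Y_g^-,X\rangle=\langle 1,X\rangle.$$
Summing over $\tau$ yields $\sum_{e\in\delta(v)}\phi_{v,e}\ge1$.

Now fix an edge $e=vv'$ and a tuple $\tau$. Number the bits $g_v,h_{v,e},g_{v'},h_{v',e}$ as $1,2,3,4$. We claim that
$$\langle Y_1,Y_2\rangle+\langle Y_3,Y_4\rangle=0. \tag{9}$$
Our point is a convex combination of points of $\hat M(P^*)$ at which $Y_1^+$ is integral. These lie in the face $M(P^*)$, so it suffices to prove (9) at such a point. Put $\eta=1$ if $Y_1^+=1$ there, and $\eta=-1$ if $Y_1^+=0$. On legal patterns with this value of $Y_1^+$,
$$Y_2^\pm=1\ \Rightarrow\ Y_1=\eta\,(Y_3^++Y_3^-),\qquad Y_3^\pm=1\ \Rightarrow\ \pm Y_4=-\eta Y_2.$$
For $X=0$, both sides of each conclusion vanish. For $X=1$, we have $Y_1=\eta$, and the conclusions follow from legality and (6). By the rule,
$$\langle Y_1,Y_2\rangle=\eta\,\langle Y_3^++Y_3^-,Y_2\rangle=-\langle Y_3,Y_4\rangle,$$
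which proves (9).

Summing (9) over $\tau$ gives $\phi_{v,e}+\phi_{v',e}=0$. The sum of all $\phi_{v,e}$ is therefore both zero and at least $\nu$, a contradiction. ∎

### 4.3 Analyzing branch-and-cut trees

Consider any system, and a nonempty family of partial assignments to its bits, called *admissible*. The family has *width $w$* if it is closed under restriction, no member violates a condition, and every member with fewer than $w$ bits has an admissible extension to any further bit.

**Lemma 4.2.** *Suppose a system has an admissible family of width $w=\Omega(\nu)$. Let $P$ be defined by its basic constraints and any further constraints that hold at all encoded points. There is a constant $c>0$ such that every $\Gamma$-tree for $P$ with $L\le2^{c\nu}$ leaves has a leaf $\omega$ with the following property.*

*There are an admissible $\rho$ on at most $w$ bits, and a map $\varphi$ from the full assignments $z\supseteq\rho$ to $\{0,1\}^n$, such that:*

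*(a) each coordinate of $\varphi(z)$ depends on at most one bit;*

*(b) for each constraint $\ell\ge0$ of $P_\omega$, there is a set $J$ of at most $w$ bits such that $\ell(\varphi(z))\ge0$ whenever $z|_J$ is admissible.*

*Proof.* For fixed pointers $p$, an affine function $\ell$ can be written as
$$\ell(\Phi_p(s))=c_\ell+\sum_i\ell^i(s_i),$$
where $\ell^i$ collects the terms in the variables $Y^\pm_{C,\tau,i}$. The function $\ell^i$ depends on $p$ only through the pointers of the other bits that share a condition with $i$.

*Assigning sets to nodes.* A position is *frozen* in a nonempty set $A\subseteq\{\pm1\}^\nu$ if all strings of $A$ agree there. Let $\operatorname{fr}(A)$ count the frozen positions, and put $\Psi(A)=|A|(3/2)^{\operatorname{fr}(A)}$.

To *balance* a set, repeatedly take the first unfrozen position at which one value has frequency at least $2/3$, and keep only the strings with that value. This does not decrease $\Psi$. In the resulting set, both values have frequency greater than $1/3$ at each unfrozen position.

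For each bit $i$, we define balanced sets $A_{\omega,i}$ down the tree, starting with all strings at the root. Let $L_\omega$ be the number of leaves below $\omega$. Name its children $\omega_0,\omega_1$ so that $L_{\omega_0}\le L_{\omega_1}$, and let $\ell_0\ge0$ and $\ell_1\ge0$ be their inequalities. Put $\lambda=(L_{\omega_0}/L_\omega)^2\le1/4$.

Sort $A_{\omega,i}$ by increasing $\ell_1^i$, breaking ties lexicographically. The string in place $\lceil\lambda|A_{\omega,i}|\rceil$ is the *pivot*, and $\theta_i$ is its value under $\ell_1^i$. The *lower part* consists of the pivot and the earlier strings. The *upper part* consists of the pivot and the later strings. Balancing these parts gives $A_{\omega_0,i}$ and $A_{\omega_1,i}$, respectively. The upper part omits less than a quarter of the strings, so before balancing it has no new frozen position.

The two parts have relative sizes at least $\lambda$ and $1-\lambda\ge(L_{\omega_1}/L_\omega)^2$. By induction, $\Psi(A_{\omega,i})\ge2^\nu(L_\omega/L)^2$. Every set satisfies $\Psi(A)\le2^\nu(3/4)^{\operatorname{fr}(A)}$, and hence
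$$\operatorname{fr}(A_{\omega,i})\le5\log_2L\le5c\nu.$$

*Choosing the pointers.* Let $I_\omega$ be the set of bits $i$ for which position $p_i$ is frozen in $A_{\omega,i}$. These sets grow down the tree. Color the bits with a constant number $q$ of colors, so that bits sharing a condition have different colors.

Choose $p$ uniformly. Given the pointers outside one color class, the sets $A_{\omega,i}$ for the bits in that class are determined. For these bits, the events $i\in I_\omega$ are then independent and have probability at most $5c$. Thus
$$\Pr[\,|I_\omega|>w\,]\le q\,2^{O(\nu)}(5c)^{w/q}.$$
For small enough $c$, this is less than $1/(2L)$. There are fewer than $2L$ nodes, so we can fix $p$ with $|I_\omega|\le w$ for all $\omega$.

*Walking to a leaf.* At a node $\omega$ of the walk, we will have fixed strings $s_i$ for $i\in I_\omega$ whose decoded values form an admissible assignment. Put
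$$D_\omega=\prod_{i\in I_\omega}\{s_i\}\times\prod_{i\notin I_\omega}A_{\omega,i}.$$
We maintain the following invariant. Each constraint of $P_\omega$ has a set $J$ of at most $w$ bits such that the constraint holds at $\Phi_p(s)$ for every $s\in D_\omega$ whose decoded values on $J$ are admissible.

At the root, take $J=S_C$ for the basic constraints of $C$, and $J=\emptyset$ for the other constraints. The sets $D_\omega$ will shrink along the walk, so at each step we need only check the new constraint.

At an inner node $\omega$, put $J=I_{\omega_0}$. Suppose first that some $s\in D_\omega$ has admissible decoded values on $J$ and satisfies
$$c_{\ell_1}+\sum_{i\in J}\ell_1^i(s_i)+\sum_{i\notin J}\theta_i<0. \tag{10}$$
Move to $\omega_0$, and fix these strings $s_i$ for $i\in J$. Then $\ell_1<0$ at all points encoded from $D_{\omega_0}$. So $\ell_0\ge0$ holds at all of them.

If there is no such $s$, move to $\omega_1$. For $i\in I_{\omega_1}\setminus I_\omega$, both values occur at position $p_i$ in the upper part of $A_{\omega,i}$. We can therefore fix strings from these upper parts while keeping the decoded assignment admissible. Every $s\in D_{\omega_1}$ now has $\ell_1^i(s_i)\ge\theta_i$ for all $i\notin I_\omega$, and in particular for all $i\notin J$. The failure of (10) gives the invariant for $\ell_1\ge0$ with the set $J$.

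At the leaf, let $\rho$ be the decoded assignment on $I_\omega$. For each other bit $i$, choose strings $s_i^+,s_i^-\in A_{\omega,i}$ with $s_i^\pm(p_i)=\pm1$. Let $\varphi(z)$ be the point encoded by the fixed strings and the strings $s_i^{z_i}$. Each coordinate of $\Phi_p$ depends on at most one string, which gives (a). The invariant gives (b). ∎

We now obtain our second main result.

**Theorem 4.3.** *The polytope $P^*\subseteq[0,1]^n$ satisfies $\tilde N(P^*)=\emptyset$, but every $N_+$-tree for it has $2^{\Omega(n^{1/13})}$ leaves. In particular, the same lower bound holds for branch-and-cut refutations in the original space with split branchings, split cuts and $N_+$-cuts.*

*Proof.* The first assertion is Lemma 4.1. For an orientation $\sigma$, write $\sigma_{v,e}=1$ if $e$ leaves $v$, and $\sigma_{v,e}=-1$ otherwise.

Take a set $U\subseteq V$, a good orientation $\sigma$ of the edges meeting $U$, and arbitrary signs $g_v$ for $v\in U$. Set $h_{v,e}=g_v\sigma_{v,e}$ for $v\in U$. Call all restrictions of such assignments admissible. By Lemma 2.2, this family has width $w=\lfloor\nu/300\rfloor$.

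Suppose an $N_+$-tree has at most $2^{c\nu}$ leaves, and take $\omega,\rho,\varphi$ from Lemma 4.2. We will show that $N_+(P^*_\omega)\ne\emptyset$.

Let $U_0$ be the set of vertices to which the bits of $\rho$ belong. Extend $\rho$ to all bits of $U_0$ as in the definition of admissibility, with a good orientation $\sigma^0$. For each $v\in V$, choose a good extension $\sigma^v$ of $\sigma^0$ to the edges in $\delta(v)$. These extensions need not agree with each other.

Define a random $z$ as follows. The bits of $U_0$ keep their fixed values. For $v\notin U_0$, choose $g_v$ uniformly and independently, and set $h_{v,e}=g_v\sigma^v_{v,e}$. With $x=\varphi(z)$, let $\bar x=\mathbb E[x]$ and $\bar y=\mathbb E[xx^T]$. This pair satisfies the diagonal equations and the semidefinite constraint.

It remains to check, for each constraint $\ell\ge0$ of $P^*_\omega$ and each $j$, that
$$\mathbb E[x_j\,\ell(x)]\ge0,\qquad \mathbb E[(1-x_j)\,\ell(x)]\ge0. \tag{11}$$
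By (a), the random variable $x_j$ is a function of $g_v$ for some vertex $v$. Let $J$ be the set given by (b), and let $U_1$ be the set of vertices to which its bits belong. Since $11(2w+1)\le\nu/8$, the orientation $\sigma^v$ has a good extension $\sigma'$ to the edges meeting $U_1$.

Obtain $z'$ from $z$ by setting $h_{v',e}=g_{v'}\sigma'_{v',e}$ for $v'\in U_1$. This does not change the bits of $U_0\cup\{v\}$. Also $z'|_J$ is always admissible, so $\ell(\varphi(z'))\ge0$.

Given $g_v$, each bit belonging to a vertex outside $U_0\cup\{v\}$ has mean zero in both $z$ and $z'$. The function $\ell\circ\varphi$ is affine by (a). Hence
$$\mathbb E[\ell(\varphi(z))\mid g_v]=\mathbb E[\ell(\varphi(z'))\mid g_v]\ge0.$$
This proves (11). Thus $\bar x\in N_+(P^*_\omega)$, a contradiction. ∎

The same lemma shows that $\tilde N$-cuts also have exponential worst cases on pure 0-1 sets, if they are projected to the original space.

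**Theorem 4.4.** *For every fixed $k\ge1$, there are polytopes in $[0,1]^n$, with descriptions of polynomial size and no 0-1 points, whose $SA^k$-trees have $2^{n^{\Omega(1)}}$ leaves. The exponent depends on $k$. The same holds for $\tilde N$-trees.*

*Proof.* Give each edge of $H$ a set of $k+2$ bits whose product is its direction. For each vertex, take the condition that it is satisfied. Call a partial assignment admissible if it extends to all bits of the edges it touches, with a good resulting orientation. This family has width $w=\lfloor\nu/16\rfloor$.

Use the basic constraints, together with the following two families. If $i\in S_C\cap S_{C'}$ and $\tau_i\ne\tau'_i$, require $X_{C,\tau}+X_{C',\tau'}\le1$. If $\tau_i=\tau_i'$, require $Y^+_{C,\tau,i}+Y^-_{C',\tau',i}\le1$. Both families hold at all encoded points. A feasible 0-1 point would give consistent values for the bits, and hence an orientation satisfying all vertices. So there is none.

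Apply Lemma 4.2 to a tree with at most $2^{c\nu}$ leaves. Extend $\rho$ admissibly to the edges it touches, and choose all other bits of $z$ uniformly. For a constraint $\ell\ge0$ of $P_\omega$ with set $J$, condition on a good extension of the orientation to the edges touched by $J$. This makes $\ell(\varphi(z))$ nonnegative, and does not change the joint distribution of any $k+1$ bits.

By (a), it follows that $\mathbb E[F(\varphi(z))\,\ell(\varphi(z))]\ge0$ for every product $F$ of order $k$. The moments of $\varphi(z)$ thus show that $SA^k(P_\omega)\ne\emptyset$, a contradiction. Finally, every $\tilde N$-tree is an $SA^2$-tree. ∎

## 5 Concluding remarks

The 0-1 split cuts that the Lovász-Schrijver operator omits can replace exponentially many steps of branch-and-cut with semidefinite cuts. On mixed-integer sets, however, lifting by products and cutting in the lifted space still has an exponential worst case, whichever products are chosen.

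Some restriction on the lifted variables is necessary in Theorem 3.4. If the indicator functions of the events $\psi_{e,t}(x)=\beta$ were allowed as multipliers, the argument of Lemma 3.1 would give a short proof.

Three questions remain open. The first is whether Theorem 3.4 holds for pure 0-1 sets, which would give lower bounds for the higher-degree systems of [14] in their usual setting. The second is whether it holds when products of several continuous variables are allowed. The third is whether an exponential bound persists when only a constant-factor approximation has to be proved.

## References

[1] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *J. Comput. System Sci.*, 74:323–334, 2008.

[2] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Math. Program.*, 58:295–324, 1993.

[3] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere. Stabbing planes. *Proceedings of ITCS*, 2018.

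[4] E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM*, 48:149–169, 2001.

[5] M. Bodur, S. Dash, and O. Günlük. A new lift-and-project operator. *European J. Oper. Res.*, 257:420–428, 2017. Numbering follows the preprint of March 2016.

[6] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 9:241–244, 1988.

[7] M. L. Bonet, J. L. Esteban, N. Galesi, and J. Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM J. Comput.*, 30:1462–1484, 2000.

[8] D. Dadush and S. Tiwari. On the complexity of branching proofs. *Proceedings of CCC*, 2020.

[9] S. Dash. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Math. Oper. Res.*, 30:678–700, 2005.

[10] S. Dash. On the complexity of cutting-plane proofs using split cuts. *Oper. Res. Lett.*, 38:109–114, 2010.

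[11] S. F. de Rezende, D. Engström, Y. Ghannane, and K. Risse. Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size. arXiv:2604.28172, 2026.

[12] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory Comput.*, 16, 2020.

[13] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.

[14] D. Grigoriev, E. A. Hirsch, and D. V. Pasechnik. Complexity of semialgebraic proofs. *Moscow Math. J.*, 2:647–679, 2002.

[15] E. A. Hirsch and D. Sluch. Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent. arXiv:2612.38111, 2026.

[16] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*, 1:166–190, 1991.

[17] T. Pitassi and N. Segerlind. Exponential lower bounds and integrality gaps for tree-like Lovász-Schrijver procedures. *SIAM J. Comput.*, 41:128–159, 2012.

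[18] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, 62:981–998, 1997.

[19] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19:403–435, 1999.

[20] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3:411–430, 1990.

[21] K. Sheshadri. Exponential lower bounds for DAG-like Lovász-Schrijver proofs with squares. arXiv:2607.23471, 2026.

[22] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *Proceedings of STOC*, 77–82, 1987.
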